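# Behind the Barcode: Homology as a Count of Unvisited States

Claude

*Autonomous unpublished manuscript*

## Abstract

TopoExplore rewards each homology class of an agent's archive in proportion to its persistence, on the premise that a persistent class has many unvisited states behind it. On a planar grid, distinct holes enclose disjoint regions. In a general state space, classes can share the states that fill them. We ask how many unvisited states a barcode guarantees, and answer up to a constant factor for every barcode and every homological dimension. In worlds of bounded degree, fillable $n$-dimensional classes with magnitudes at least $b_1\ge b_2\ge\dots>3$ guarantee

$$\Theta\Big(\sum_i b_i\big(1+b_i/\log(i+1)\big)^n\Big)$$

unvisited states. Thus $k$ long loops of magnitude $b$ guarantee order $kb^2/\log k$ states, against $kb^2$ in the plane. For long bars the lower bound holds in every finite metric space. Euclidean features reduce the loss for loops to at most $\sqrt{\log k}$, but a construction from Reed–Muller codes still loses $\exp(c\sqrt{\log\log k})$. As a consequence, TopoExplore's default magnitude exponent, one, is the largest for which the bonus on fillable classes is always backed by unvisited states.

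## 1 Introduction

Go-Explore (Ecoffet et al., 2021) stores the states it has visited and chooses among them where to explore next. TopoExplore (Carlson, 2026) adds a bonus computed from the homology of this archive. Its motivation is that counts and prediction errors say nothing about how much lies behind an entrance, whereas the persistence of a hole does.

The analysis of TopoExplore takes place on a planar grid. There, an obstacle-free hole of inradius $b$ contains at least a constant times $b^2$ unvisited cells, and these counts add over holes. The signal itself needs no grid: it can be computed from any distance between visited states, such as a distance between learned features. In that generality a loop has no inside, and one unvisited state can help fill many loops.

This raises the question we study: **given the barcode of an archive, how many states must still be unvisited?**

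**Primary contributions.**

1. **A count of unvisited states that needs no coordinates.** We bound their number from below by an explicit sum over the bars (Theorem 1).
2. **A matching world for every barcode.** The bound is attained up to a constant by a connected world of bounded degree (Theorem 2).
3. **The effect of Euclidean features.** They give a stronger guarantee, but in unbounded dimension the counts still fail to add (Theorem 3).

## 2 Background and Related Work

**One class.** Gromov (1983) bounded the filling radius of a manifold by its volume and by its filling volume. Lim, Mémoli and Okutan (2020) identified that radius with a Vietoris–Rips death scale. The one-bar case of Theorem 1 is a discrete counterpart of these results. Adams and Coskunuzer (2021) and Balitskiy, Coskunuzer and Mémoli (2024) give further geometric bounds on lifetimes. Avvakumov et al. (2021) prove a systolic inequality that counts vertices. Bobrowski and Skraba (2026) count the points needed to create one persistent class in $\mathbb R^d$.

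**Many classes.** Logarithmic losses occur in the girth bound of Bollobás and Szemerédi (2002) and in Gromov's systolic inequality for surfaces. Gromov's Betti number bound for aspherical manifolds loses a factor of the form $\exp(C\sqrt{\log k})$. Edelsbrunner, Kahle and Kanazawa (2024) bound persistent Betti numbers linearly in fixed dimension, and McCabe (2026) gives lower bounds for approximating Rips filtrations of general metrics. These results concern the space that carries the classes. We count the states missing from it, for a whole barcode of unequal lengths.

**Techniques.** Our lower bound combines the minimal separators of Papasoglu (2020), as developed by Nabutovsky (2019) and Alpert (2022), with random partitions by exponential clocks (Miller, Peng and Xu, 2013). The Euclidean partition rates go back to Charikar et al. (1998) and Lee and Naor (2005).

The Euclidean example starts from the homology covers of Arzhantseva, Guentner and Špakula (2012) and Ostrovskii (2012), which would give a loss of only $\sqrt{\log\log k}$. We compress such a cover using the Reed–Muller quotient behind the short code (Barak et al., 2012). The connection between code testing and embeddings is developed by Gopalan, Vadhan and Zhou (2014).

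## 3 Method

**Setup.** A *world* is a finite metric space $(V,\rho)$, and an *archive* is a nonempty subset $A$. The unit of distance is the resolution of the agent's complex. Distinct states within distance $1$ are *neighbours*. The *degree* of the world is the largest number of neighbours of a state.

The complex $\mathrm{VR}_s(S)$ has a simplex for every nonempty subset of $S$ with diameter at most $s$, and $K(S)=\mathrm{VR}_1(S)$. Homology is over $\mathbb F_2$, and the dimension $n\ge1$ is fixed.

### 3.1 The archive complex and its fillable classes

A class around a solid obstacle may have nothing behind it. We call a class *fillable* if it lies in

$$F=\ker\big(H_n(K(A))\to H_n(K(V))\big),$$

and a *decoy* otherwise. This depends on the resolution: to count a chamber with thin walls as fillable, one takes a resolution that bridges the walls.

The *magnitudes* $b_1\ge\dots\ge b_{\dim F}$ are defined by

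$$\#\{i:b_i>s\}=\dim\operatorname{im}\big(F\to H_n(\mathrm{VR}_s(A))\big),\qquad s\ge1.$$

With no decoys, they are the death scales of the bars alive at scale $1$, which the agent can compute. On a grid with the $\ell_\infty$ distance, $K(A)$ is Carlson's clique complex, and these death scales agree with the inradii up to constants.

### 3.2 The certificate

Define

$$\Phi_n(b)=\sum_{i:\,b_i>3} b_i\Big(1+\frac{b_i}{\log(i+1)}\Big)^n. \tag{1}$$

**What the barcode guarantees.** Appendix A restates and proves the following.

**Theorem 1 (Hidden states, informal).** *In a world of bounded degree, $\Omega(\Phi_n(b))$ states are unvisited. The part of the sum with $b_i\gg\log(i+1)$ needs no degree bound.*

**Theorem 2 (Sharpness, informal).** *For every list $b$, some world of bounded degree has an archive with no decoys, magnitudes at least $b$, and $O(\Phi_n(b))$ unvisited states.*

**Theorem 3 (Euclidean features, informal).** *For bounded-degree worlds in $\mathbb R^D$, the logarithm in (1) improves to $\sqrt{\min(D,\log(i+1))}$. When $D$ is unbounded, it cannot be replaced by any power of $\log\log i$.*

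The lower bound rests on the fact that a filling must cross every shell of unvisited states around the archive. Each shell therefore carries a copy of every sufficiently persistent class. Those copies can share states, but only by a factor of $\log^n$ of their number.

## 4 Results

**The magnitude exponent.** TopoExplore gives a class mass proportional to $b^p$, with the untuned default $p=1$. Call $p$ *sound* if

$$\sum_{b_i>3}b_i^p=O(|V\setminus A|)$$

over all worlds of any fixed degree.

Theorem 1 shows that every $p\le1$ is sound. Theorem 2, applied to $2^B$ bars of magnitude $B$, gives mass at least $2^BB^p$ with only $O(2^BB)$ unvisited states, by (2) below. So $p$ is sound exactly when $p\le1$. In fixed Euclidean dimension, Theorem 3 makes every $p\le n+1$ sound.

**Decoys.** Suppose $F$ has codimension at most $k_d$. Restricting a linear map to $F$ lowers its rank by at most $k_d$. The agent can therefore discard its $k_d$ longest bars and apply the lower bounds to the rest.

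**Time to fill.** Apply Theorem 1 with a later archive in place of $V$. The fillable classes are then those that have died in the meantime. Each step adds at most one state, so in a bounded-degree world every exploration algorithm needs $\Omega(\Phi_n(b))$ steps to kill classes of magnitudes $b$.

## 5 Conclusion

Persistence certifies unvisited states without a map or a bound on dimension. A lone fillable loop of magnitude $b$ is worth order $b^2$ states. Among many loops the $i$-th is worth order $b+b^2/\log(i+1)$, and this is optimal. The exact loss for high-dimensional Euclidean features remains open.

## A Theory

### A.1 The model

Definitions are those of Section 3. Connected graphs carry their path metric unless stated otherwise. Constants $c,C>0$ depend only on their subscripts and may change between lines. Write

$$\beta(S,s)=\operatorname{rank}\big(H_n(K(S))\to H_n(\mathrm{VR}_s(S))\big).$$

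We prove the general and Euclidean lower bounds together, using one of two functions:

$$\lambda(m)=\begin{cases}48\log(m+1)&\text{in any world},\\ 72\Delta\sqrt{\min(D,\log(m+1))}&\text{in }\mathbb R^D\text{ with degree at most }\Delta,\ \Delta\ge1.\end{cases}$$

Both are nondecreasing and at least $1$. Both satisfy $\lambda(k)/\lambda(i)\le1+2\log(k/i)$ for $i\le k$. Since $\int_0^1(1+2\log(1/u))^n\,du$ is finite,

$$\sum_{i\le k}\lambda(i)^{-n}\le C_n\,k\,\lambda(k)^{-n}. \tag{2}$$

### A.2 Machinery

Fix $S\subseteq V$. For $P\subseteq S$, let $P_R$ be the set of states of $S$ within distance $R$ of $P$. Given a labelling of $S$, let $N_x$ count the distinct labels on $x$ and its neighbours in $S$.

**Lemma 1 (Random labels).** *Let $|P|=m\ge1$ and $R\ge\lambda(m)$. There is a random labelling $\ell:S\to P\cup\{*\}$ such that:*

- *(a) $\ell(x)=p\in P$ implies $\rho(x,p)\le4R$;*
- *(b) $\Pr[\ell(x)\ne*]\ge1/2$ for $x\in P_R$;*
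- *(c) $\mathbb E[N_x-1]\le\lambda(m)/(12R)$ for every $x$.*

*Proof.* We will choose weights $\mu_x(p)\ge0$ on $P\cup\{*\}$. Draw independent unit exponentials $E_p$, shared by all states, and let $\ell(x)$ minimise $E_p/\mu_x(p)$. The law of $\ell(x)$ is then proportional to $\mu_x$.

Fix $x$. Let $\mu^+(p)$ and $\mu^-(p)$ be the largest and smallest weights of $p$ over $x$ and its neighbours. If label $p$ appears there, then $E_p/\mu^+(p)\le E_q/\mu^-(q)$ for all $q\ne p$. This event has probability at most $\mu^+(p)/\sum_q\mu^-(q)$. Hence

$$\mathbb E N_x\le\frac{\sum_p\mu^+(p)}{\sum_p\mu^-(p)}. \tag{3}$$

*General worlds.* Put $\mu_x(*)=m$ and

$$\mu_x(p)=\max\{(m+1)^{2-\rho(x,p)/R},\,1\}-1 .$$

This weight vanishes beyond distance $2R$ and is at least $m$ within distance $R$, giving (a) and (b).

The total weight is $\sum_{p\in P}(\mu_x(p)+1)$. Each summand varies by a factor of at most $(m+1)^{2/R}$ over $x$ and its neighbours. By (3),

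$$\mathbb E[N_x-1]\le(m+1)^{2/R}-1\le4\log(m+1)/R.$$

*Euclidean worlds.* Put $\eta=\min(D,\log(m+1))$ and $\sigma=R/\sqrt{2\eta}$, and let $G$ be a standard Gaussian vector. Let $\pi_x(p)$ be the probability that $p$ is the point of $P$ nearest to $x+\sigma G$. Let $\chi$ equal $1$ on $[0,3]$, vanish on $[4,\infty)$, and be linear between. Set

$$\mu_x(p)=\pi_x(p)\,\chi(|x-p|/R),\qquad \mu_x(*)=1/2.$$

Property (a) is immediate.

For (b), let $p_0\in P$ satisfy $|x-p_0|\le R$. If the nearest point $p$ has $|x-p|\ge3R$, then

$$2\sigma\langle G,p-p_0\rangle\ge|x-p|^2-|x-p_0|^2\ge2R\,|p-p_0|.$$

So $G$ has component at least $\sqrt{2\eta}$ in one of at most $m$ fixed directions. This has probability at most $1/2$, by a union bound when $\eta=\log(m+1)$ and by Markov's inequality for $|G|^2$ when $\eta=D$. Thus $\sum_{p\in P}\mu_x(p)\ge1/2$, proving (b).

For neighbours $x,y$, Pinsker's inequality gives $\|\pi_x-\pi_y\|_1\le1/\sigma$. Hence

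$$\|\mu_x-\mu_y\|_1\le1/\sigma+1/R\le3\sqrt\eta/R.$$

Summing over neighbours gives $\sum_p(\mu^+(p)-\mu^-(p))\le3\Delta\sqrt\eta/R$. The denominator in (3) is at least $1/2$, which proves (c). ∎

**Layers.** Fix $d>0$. A *packing* of a set is a family of disjoint nonempty subsets, called *clusters*, of diameter at most $d$, such that states in different clusters are never neighbours.

Start with $S_0=S$ and $w_0\equiv1$. Given $S_j$ and $w_j$, choose a packing of $S_j$, called *layer $j$*, that minimises the cost

$$\sum_{x\in S_j\text{ uncovered}}w_j(x)\big(1+\deg_j(x)\big).$$

Here $\deg_j(x)$ counts the clusters of the packing that contain a neighbour of $x$. Let $S_{j+1}$ be the uncovered set. Put $w_{j+1}=w_j(1+\deg_j)$ on $S_{j+1}$ and zero elsewhere. We write $w_j(U)=\sum_{x\in U}w_j(x)$.

**Lemma 2 (Exchange).** *If $P\ne\emptyset$ and $\lambda(|P|)\le R\le d/8$, then for every $j$,*

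$$w_{j+1}(P_R)\le\frac{\lambda(|P|)}{2R}\,w_j(P_{5R}).$$

*Proof.* Draw $\ell$ from Lemma 1, and call $x$ *interior* if $N_x=1$. Form a competing packing of $S_j$ in two steps, discarding empty sets:

- Restrict each old cluster to its interior states labelled $*$.
- For each $p\in P$, add a new cluster consisting of the interior states of $S_j$ labelled $p$.

New clusters have diameter at most $8R$, and interior states with different labels are not neighbours. So this is a packing. A state $x$ that it leaves uncovered falls into one of three cases.

1. If $\ell(x)\ne*$, then $N_x\ge2$. The state touches no restricted old cluster and at most $N_x$ new ones. Its cost is at most $(1+N_x)w_j(x)\le3(N_x-1)w_j(x)$.
2. If $\ell(x)=*$ and $x$ was covered before, then $N_x\ge2$. It touches at most one old cluster and $N_x-1$ new ones, so the same bound holds.
3. If $\ell(x)=*$ and $x$ was uncovered before, its cost is at most $w_{j+1}(x)+(N_x-1)w_j(x)$.

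The old cost $w_{j+1}(S)$ was minimal, so

$$w_{j+1}(\{\ell\ne*\})\le3\sum_xw_j(x)(N_x-1).$$

By (a), $N_x=1$ outside $P_{5R}$. Take expectations and use (b) and (c). ∎

**Lemma 3 (Limited sharing).** *Put $\Lambda=9\cdot25^n$. If $\beta(S,\Lambda R)\ge k\ge1$ and $R\ge\lambda(k)$, then*

$$|S|\ge k\,(R/\lambda(k))^n.$$

*Proof.* Build the layers with $d=4\cdot25^nR$, and put $R'=2\cdot5^nR$. For nonempty $P$ and $\lambda(|P|)\le r\le R'$, apply Lemma 2 at radii $r,5r,\dots,5^{n-1}r$. This gives

$$w_n(P_r)\le\Big(\frac{\lambda(|P|)}{2r}\Big)^n|P_{5^nr}|. \tag{4}$$

Take $P=\{o\}$ with $o\in S_n$, and $r=R$. Since $w_n(o)\ge1$, the ball of radius $5^nR$ about $o$ has at least $(R/\lambda(k))^n$ states.

Now let $P$ be a maximal subset of $S_n$ with pairwise distances greater than $R'$. The balls of radius $5^nR$ about its points are disjoint, so we are done if $|P|\ge k$.

Suppose $1\le|P|<k$. Maximality gives $S_j\subseteq P_{R'}$ for all $j\ge n$. By (4), $w_n(S)\le\frac12(\lambda(k)/R)^n|S|$. By Lemma 2, $w_{j+1}(S)\le\frac12w_j(S)$ for $j\ge n$. Therefore

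$$\sum_{j\ge n}w_j(S)\le(\lambda(k)/R)^n|S|. \tag{5}$$

This also holds if $P$ is empty, since $S_n$ is then empty. The weights are integers, so $S_j$ is eventually empty. The clusters of all layers thus partition $S$.

Choose a representative in each cluster, and let $\pi$ send each state to its representative. For a simplex $\tau$ of $K(S)$, the set $\tau\cup\pi(\tau)$ has diameter at most $2d+1\le\Lambda R$. So $\pi$ is contiguous to the inclusion into $\mathrm{VR}_{\Lambda R}(S)$ and induces the same map on homology. It follows that $\beta(S,\Lambda R)$ is at most the number of distinct $n$-dimensional images $\pi(\tau)$ of $n$-simplices.

The vertices of such a $\tau$ are pairwise neighbours in distinct clusters, so they lie in distinct layers. Let $x$ be the vertex in the highest layer $j$, so that $j\ge n$. The image $\pi(\tau)$ is determined by $x$ and by a choice, for each $i<j$, of at most one layer-$i$ cluster touching $x$. There are

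$$\prod_{i<j}(1+\deg_i(x))=w_j(x)$$

such choices. Hence $k\le\sum_{j\ge n}w_j(S)$, and (5) finishes the proof. ∎

**Lemma 4 (Shells).** *For an integer $s\ge1$, let $\Sigma_s=\{x\in V:s-1<\rho(x,A)\le s\}$. Then*

$$\beta(\Sigma_s,s)\ge\#\{i:b_i>3s\}.$$

*Proof.* Put $U=\{x:\rho(x,A)\le s\}$ and $W=\{x:\rho(x,A)>s-1\}$. Every simplex of $K(V)$ lies in $K(U)$ or in $K(W)$.

A fillable cycle can therefore be written $z=\partial u+\partial w$, with $u$ a chain in $K(U)$ and $w$ a chain in $K(W)$. The cycle $y=z+\partial u=\partial w$ lies in both complexes, hence in $K(\Sigma_s)$.

A nearest-point map $U\to A$ fixes $A$ and is simplicial from $\mathrm{VR}_s(U)$ to $\mathrm{VR}_{3s}(A)$. It sends $y$ to a cycle homologous to $z$. So the image of $F$ in $H_n(\mathrm{VR}_{3s}(A))$ lies in the image of

$$H_n(K(\Sigma_s))\to H_n(\mathrm{VR}_s(\Sigma_s))\to H_n(\mathrm{VR}_{3s}(A)).$$

Comparing dimensions proves the lemma. ∎

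### A.3 Theorem 1: hidden states

**Theorem 1 (hidden states, restated).** *(i) In every world,*

$$|V\setminus A|\ge c_n\sum_{i:\ b_i\ge C_n\log(i+1)}\frac{b_i^{\,n+1}}{\log^n(i+1)}.$$

*(ii) If the degree is at most $\Delta$, then $|V\setminus A|\ge c_{n,\Delta}\Phi_n(b)$.*

*Proof.* The shells are disjoint subsets of $V\setminus A$. For each $s$, the set

$$I_s=\{i:\Lambda\lambda(i)\le s<b_i/3\}$$

is an initial segment $\{1,\dots,k\}$. If it is nonempty, Lemmas 3 and 4 with $R=s/\Lambda$, followed by (2), give

$$|\Sigma_s|\ge k\Big(\frac{s}{\Lambda\lambda(k)}\Big)^n\ge c_n\sum_{i\in I_s}\Big(\frac{s}{\lambda(i)}\Big)^n.$$

If $b_i\ge12\Lambda\lambda(i)$, then $i\in I_s$ for every integer $s\in[b_i/12,b_i/3)$. There are at least $b_i/8$ such integers. Summing over $s$ gives

$$|V\setminus A|\ge c_n\sum_{i:\ b_i\ge12\Lambda\lambda(i)}\frac{b_i^{n+1}}{\lambda(i)^n}, \tag{6}$$

which proves (i).

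For (ii), $K(\Sigma_s)$ has at most $\Delta^n|\Sigma_s|$ simplices of dimension $n$. Lemma 4 then gives

$$\Delta^n|V\setminus A|\ge\sum_{s\ge1}\#\{i:b_i>3s\}\ge\sum_{b_i>3}b_i/6. \tag{7}$$

Use (6) for the indices it includes and (7) for the others. This yields

$$|V\setminus A|\ge c_{n,\Delta}\sum_{b_i>3}b_i\big(1+b_i/\lambda(i)\big)^n, \tag{8}$$

which proves (ii). ∎

### A.4 Theorem 2: sharpness

**Theorem 2 (sharpness, restated).** *For each $n$ there is a $\Delta_n$ with the following property. Given $a_1\ge\dots\ge a_k>3$, there is a connected graph $V$ of degree at most $\Delta_n$, with a connected archive $A$, such that:*

- *every class of $H_n(K(A))$ is fillable;*
- *there are at least $k$ magnitudes, and $b_i\ge a_i$ for $i\le k$;*
- *$|V\setminus A|\le C_n\Phi_n(a)$.*

We need one standard fact and one construction. The strong product of graphs is written $\boxtimes$. Its path metric is the maximum of the factor metrics.

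**Lemma 5 (Girth).** *If a graph $Y$ has girth greater than $3s$, with $s\ge1$, then $K(Y)=Y$ and $H_1(Y)\to H_1(\mathrm{VR}_s(Y))$ is injective.*

*Proof.* There are no triangles in $Y$. Replace each edge of $\mathrm{VR}_s(Y)$ by a fixed shortest path. This linear map fixes the chains of $Y$. It sends the boundary of a triangle to a cycle with at most $3s$ edges, which must be zero. ∎

**Lemma 6 (Collar and cap).** *Let $Y$ be a connected graph of degree at most $4$, with a basis of simple cycles of total length $T$. Let $B\ge1$ be an integer. One can attach $T$ vertices to the top layer of the collar $Y\boxtimes\{0,\dots,B\}$ to form a connected graph $Z$ such that:*

- *$Z$ has degree at most an absolute constant $\Delta_0$;*
- *every cycle of $Y=Y\times\{0\}$ bounds in $K(Z)$.*

*Proof.* Let the basis be $z_1,\dots,z_q$, and let $z_0$ denote the whole top layer. Add a disjoint copy of each $z_i$, $i\ge1$. For each vertex of $Y$, join its copies in $z_0,\dots,z_q$ into a vertical path, in order of index.

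Two consecutive copies of an edge, together with the vertical paths between them, form a simple cycle that we call a *panel*. Triangulate every panel and every added copy of a basis cycle by zigzag chords. Each vertex lies in at most nine of these polygons and gains at most two chords in each. So the degree is bounded.

For $i\ge1$, sum the panels between indices $0$ and $i$ over all edges of $z_i$. The vertical paths cancel. Thus $z_i$ in the top layer is homologous to its added copy, which bounds. The collar makes each bottom cycle homologous to its top copy. ∎

*Proof of Theorem 2.*

**A graph with $q$ long cycles.** Fix integers $B\ge4$ and $1\le q\le2^B$. Put $g=\lfloor\log_4(32q)\rfloor\ge2$.

Start with a balanced binary tree on $64q$ vertices. Add $q$ edges one at a time, each joining two vertices that have no added edge and are at current distance at least $g$. This greedy procedure cannot get stuck: a ball of radius $g-1$ has fewer than $4^g\le32q$ vertices, while at least $62q$ vertices are available. The result has degree at most $4$, cycle rank $q$ and girth greater than $g$.

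Subdivide each edge into $h=\lceil3B/g\rceil$ edges to obtain $Y$. Its girth exceeds $3B$, and $|Y|=O(qh)$. The fundamental cycles of the subdivided tree have total length $O(qhg)$, which is $O(qhB)$ because $q\le2^B$. Lemma 6 gives $Z$ with $|Z\setminus Y|=O(qhB)$.

A path of length at most $B$ between bottom vertices never reaches the top layer, so it projects to $Y$. The metrics of $Z$ and $Y$ therefore give the same complexes $\mathrm{VR}_s(Y)$ for $s\le B$.

**A block in dimension $n$.** Take the world $Z\boxtimes Y^{\boxtimes(n-1)}$ with archive $Y^n$. For the maximum metric, the projections give a homotopy equivalence

$$\mathrm{VR}_s(X\times X')\simeq\mathrm{VR}_s(X)\times\mathrm{VR}_s(X')$$

that commutes with inclusions (see Adamaszek and Adams, 2017). On face posets, a homotopy inverse is $(\tau,\tau')\mapsto\tau\times\tau'$.

By the Künneth formula, the archive has $H_n=H_1(Y)^{\otimes n}$, of dimension $q^n$. This space injects at scale $B$, by Lemma 5. It dies in the world because its first factor does. The block has $O_n(q^nh^nB)$ unvisited states.

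**Assembly.** For each power of two $B\ge4$, put $k_B=\#\{i:a_i>B/2\}$. If $k_B\ge1$, take $\lceil k_B/q^n\rceil$ blocks with

$$q=\min\{\lceil k_B^{1/n}\rceil,\,2^B\}.$$

Together they carry between $k_B$ and $(1+2^n)k_B$ independent classes. For either value of $q$, we have $h=O_n(1+B/\log(k_B+1))$.

Join all blocks in a chain by single edges between archived vertices. The archive's $H_n$ is the direct sum over blocks, so every class is fillable.

For any block, collapse the others onto the endpoints of its joining edges. This map preserves the archive and does not increase distances. Hence the classes of the blocks built for scale $B$ remain independent at scale $B$. Choosing $B/2<a_i\le B$ gives $k_B\ge i$, and so $b_i>B\ge a_i$.

Finally,

$$|V\setminus A|\le C_n\sum_{B:\,k_B\ge1}k_BB\Big(1+\frac B{\log(k_B+1)}\Big)^n\le C_n\sum_i\sum_{B<2a_i}B\Big(1+\frac B{\log(i+1)}\Big)^n.$$

The terms of each inner sum at least double with $B$, so the total is at most $C_n\Phi_n(a)$. ∎

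### A.5 Theorem 3: Euclidean features

**Theorem 3 (Euclidean features, restated).** *(i) If $V\subset\mathbb R^D$ has degree at most $\Delta$, then*

$$|V\setminus A|\ge c_{n,\Delta}\sum_{b_i>3}b_i\Big(1+\frac{b_i}{\sqrt{\min(D,\log(i+1))}}\Big)^n.$$

*(ii) Let $n=1$. For infinitely many $k$ there is a Euclidean world of degree at most $\Delta_0$ with a connected archive that has no decoys and $k$ magnitudes, all exceeding some $b>3$, such that*

$$|V\setminus A|\le Ckb^2\exp\big(-c\sqrt{\log\log k}\big).$$

Part (i) is (8) with the Euclidean $\lambda$. Part (ii) uses the following published result.

**Reed–Muller testing (Bhattacharyya et al., 2010).** There is an absolute $\varepsilon>0$ with this property. Let $d<m$, and let $f:\mathbb F_2^m\to\mathbb F_2$ have relative Hamming distance $\delta$ from the polynomials of degree at most $d$. Then $f$ sums to $1$ on a uniformly random affine subspace of dimension $d+1$ with probability at least $\varepsilon\min(2^d\delta,1)$.

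**Lemma 7 (A compressed cover).** *For every large power of two $g$, there is a connected cubic graph $\widetilde H$ of girth greater than $g$, with $\log\log|\widetilde H|\le C\log^2g$, and a map $\psi$ from it into Euclidean space such that:*

- *adjacent vertices have images at distance $1$;*
- *vertices at graph distance greater than $g/4$ have images at distance at least $c_0\sqrt g$, for an absolute $c_0>0$.*

*Proof.*

**The base graph.** Let $X$ be the set of $2\times2$ matrices over $\mathbb F_2[\theta]/(\theta^{g+1})$ that equal $I$ modulo $\theta$. It is a group, and also an affine space of dimension $4g$ over $\mathbb F_2$. Right multiplications are invertible affine maps.

Let $u_1,u_2,u_3$ be the nonzero vectors of $\mathbb F_2^2$. Define $J_iy=\det(u_i,y)u_i$ and $M_i=I+\theta J_i$. Then $M_i^2=I$, and $J_iu_j=u_i$ for $j\ne i$.

Consider a word in the $M_i$ of length $1\le r\le g$ with no equal consecutive letters. Its $\theta^r$ coefficient is $J_{i_1}\cdots J_{i_r}\ne0$, so the word is not $I$. Let $H$ be the bipartite graph on two copies of $X$ in which edge $(x,i)$ joins $x$ to $xM_i$. It is therefore cubic with girth greater than $g$.

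**The cover.** Write $g=2^t$. Let $\mathcal C\subset\mathbb F_2^X$ be the Reed–Muller code of polynomials of degree at most $4g-t-1$. It has four standard properties:

- it is invariant under invertible affine maps;
- its nonzero words have weight at least $2g$;
- its words sum to zero on every affine subspace of codimension $t$;
- its codimension is $\sum_{j\le t}\binom{4g}j\le(4g+1)^t$.

The boundary map of $H$ goes from $(\mathbb F_2^X)^3$ to $(\mathbb F_2^X)^2$. By affine invariance, it sends $\mathcal C^3$ into $\mathcal C^2$.

Fix a vertex $o$ of $H$. The vertices of $\widetilde H$ are the classes, modulo $\mathcal C^3$, of the mod-$2$ edge sets of walks starting at $o$. A class $z$ determines the endpoint $v$ of the walk, since $\partial z=o+v$ modulo $\mathcal C^2$. Join $z$ to $z+e$ for the three edges $e$ at $v$.

This is a connected cover of a component of $H$, so it is cubic with girth greater than $g$. Also $\log_2|\widetilde H|\le3(4g+1)^t$, which gives the size bound.

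**Distances.** Let $\|z\|$ be the least size of an edge set in the class $z$. Suppose vertices $z,z'$ have endpoints $v,v'$, and $z+z'$ is represented by a set $E$ of at most $g/4$ edges.

Then $\partial E+v+v'$ lies in $\mathcal C^2$ and has weight less than $2g$, so it is zero. The set $E$ contains no cycle, so it is a path from $v$ to $v'$, possibly empty. Its lift joins $z$ to $z'$. Hence graph distance greater than $g/4$ forces $\|z+z'\|>g/4$.

**The map.** Let $Q$ be a uniformly random affine subspace of $X$ of codimension $t$. For $z=(z_1,z_2,z_3)$, let $\psi(z)$ be the triple of random variables

$$\sqrt g\;\mathbf 1\Big[\sum_{x\in Q}z_i(x)=1\Big],\qquad i=1,2,3,$$

viewed as a vector in $(L^2)^3$. This is well defined on classes.

A point lies in $Q$ with probability $1/g$, so adjacent vertices have images at distance $1$. The testing theorem, applied to each coordinate with $m=4g$ and $d=4g-t-1$, gives

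$$|\psi(z)-\psi(z')|^2\ge\varepsilon\min(\|z+z'\|/2,\ g).$$

Take $c_0=\sqrt{\varepsilon/8}$. ∎

*Proof of Theorem 3(ii).* Let $k=|\widetilde H|/2+1$ be the cycle rank of $\widetilde H$. It tends to infinity with $g$. Subdivide each edge into $h$ edges to obtain $Y$, so that $|Y|\le3kh$ and the girth exceeds $hg$. Put $B=\lfloor c_0h\sqrt g/2\rfloor$, and choose $h$ large enough that $B\ge k$.

**Placing the archive.** Extend $h\psi$ linearly along edges to a map $f_0$ on $Y$. Adjacent vertices have images at distance $1$.

If $x,y$ are at graph distance greater than $hg/3$, their nearest original vertices are more than $g/3-1\ge g/4$ apart in $\widetilde H$. For large $g$, this gives

$$|f_0(x)-f_0(y)|\ge h(c_0\sqrt g-1)\ge B.$$

The Gaussian kernel is positive semidefinite, so there are vectors $f_1(x)$ with

$$\langle f_1(x),f_1(y)\rangle=B^2\exp\big(-|f_0(x)-f_0(y)|^2/(2B^2)\big).$$

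They have norm $B$. Adjacent vertices have images within distance $1$, and the far pairs above have images at least $B/2$ apart.

**Placing the world.** Take $Z$ from Lemma 6, with $T\le k|Y|$. Define $f(y,j)=(1-j/B)f_1(y)$ on the collar and $f=0$ on the added vertices. Along any edge, $f$ moves by at most $2$.

Let $\xi(x)$ be the indicator vector of the edges at $x$, padded in a coordinate private to $x$ so that $|\xi(x)|^2=\Delta_0$. For distinct vertices, $|\xi(x)-\xi(y)|^2$ is $2\Delta_0-2$ if they are adjacent and $2\Delta_0$ otherwise. Place each vertex $x$ at

$$\frac{(f(x)/2,\ \xi(x))}{\sqrt{2\Delta_0-1}}.$$

The neighbours in this Euclidean world are exactly the adjacent pairs of $Z$. Its degree is thus at most $\Delta_0$, and the archive $A=Y$ has $k$ independent classes, all fillable.

**Counting.** Put $b=B/(4\sqrt{2\Delta_0})$, which exceeds $3$ for large $g$. Archived states within Euclidean distance $b$ are within graph distance $hg/3$ in $Y$. So $\mathrm{VR}_b(A)\subseteq\mathrm{VR}_{hg/3}(Y)$, and Lemma 5 shows that every magnitude exceeds $b$. Finally,

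$$|V\setminus A|=B|Y|+T\le6khB\le Ckb^2/\sqrt g.$$

The size bound in Lemma 7 gives $\sqrt g\ge\exp(c\sqrt{\log\log k})$. ∎

### A.6 What is not claimed

The certificate requires a bound on the number of decoys, since without one the archive could be the whole world. It uses only bars alive at the chosen resolution. Its constants are not optimised and are too weak for numerical use.

Theorem 2 produces a barcode that dominates the prescribed one. It therefore proves optimality among certificates that never decrease when bars are added or lengthened.

For loops in unbounded Euclidean dimension, we place the loss between $\exp(c\sqrt{\log\log k})$ and $C\sqrt{\log k}$ and do not close that gap.
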